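\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[american]{babel}
\usepackage[round]{natbib}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\SetKwFunction{FnSplit}{Split}
\SetKwProg{Fn}{Function}{:}{}

\title{Upper entropy for 2-monotone lower probabilities:\\ a short proof of strong polynomiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper entropy is a standard measure of the total uncertainty in a set of probabilities. Vu, Destercke and Pichon showed that, for a 2-monotone lower probability on $n$ points, it can be computed in strongly polynomial time with $O(n)$ supermodular maximizations. This note gives an elementary proof of their result that uses the supermodular inequality once and needs no structure theory. It shows that $n-1$ maximizations suffice, with ties broken arbitrarily. The correctness and complexity of both algorithms that they study follow as corollaries.
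\end{abstract}

\section{Introduction}\label{sec:intro}

A credal set describes partial knowledge by a convex set of probabilities. The largest entropy found in this set, called its upper entropy, is widely used to summarize how uncertain that knowledge is \citep{klir}. Belief functions, possibility distributions and probability intervals all give credal sets induced by 2-monotone lower probabilities. In general such a set has exponentially many constraints, so the cost of maximizing entropy over it is not obvious.

\citet{vu} proved that the problem is strongly polynomial, by two reductions to supermodular function maximization (SFM). The first implements the algorithm of \citet{abellan} with $O(n^2)$ SFM. It takes the correctness of that algorithm as known, analyzes the iteration of \citet{dinkelbach}, and uses the closure of maximizers under union to break ties. The second needs $O(n)$ SFM and is quoted from \citet{nk}, who refer to \citet{fujibook} and \citet{na} for proofs. It rests on three facts: the largest minimizers of a parametric submodular function form a chain, this chain determines the minimum-norm base, and that base also maximizes entropy.

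The closest earlier work is the decomposition method of \citet{fuji80} and \citet{groenevelt}; see also \citet[Sec.~8.2]{fujibook}. It splits the space with one SFM and recurses on both parts. The main task in its analysis is to show that the two partial solutions combine into an optimum. For this, \citet[Sec.~8.6]{bach} introduces auxiliary problems on truncated base polyhedra, while \citet[App.~B]{jegelka} use the correspondence between parametric minimizers and level sets of the optimum.

We keep this classical recursion and simplify its proof. The contributions are as follows:
\begin{itemize}
\item We replace the recombination argument by one observation: \emph{when a set was chosen as a maximizer, its two neighbors in the final chain were among the candidates}. This orders the output probabilities without using supermodularity, and Gibbs' inequality then gives optimality. No lattice of maximizers, parametric theorem, auxiliary optimization problem or duality theorem is needed. Section~\ref{sec:main} gives the full proof, with a bound of $n-1$ SFM.
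\item We deduce in Section~\ref{sec:earlier} the statements of \citet[Lemma~1, Propositions~1 and~2]{vu} about their two algorithms, together with the correctness of both.
\end{itemize}
The only substantial result that we cite without proof is that SFM itself is strongly polynomial. The bounds on the number of SFM do not depend on it.

\section{Preliminaries}
\subsection{2-monotone lower probability}

Let $\Omega=\{1,\ldots,n\}$. A \emph{lower probability} is a function $\mu:2^\Omega\to[0,1]$ that is nondecreasing under inclusion and has $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. It is \emph{2-monotone} if it is supermodular, that is,
\begin{equation}\label{eq:super}
\mu(A)+\mu(B)\le\mu(A\cup B)+\mu(A\cap B)\qquad\forall A,B\subseteq\Omega.
\end{equation}
Its \emph{credal set} $\mathcal P(\mu)$ consists of the probability vectors $q$ with $q(A)\ge\mu(A)$ for all $A$, where $q(A):=\sum_{i\in A}q_i$. Set functions are given by value oracles.

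For $\lambda\in\mathbb R$ and $S\subsetneq T$, put
\[
\mu_\lambda(A):=\mu(A)-\lambda|A|,\qquad s(S,T):=\frac{\mu(T)-\mu(S)}{|T\setminus S|}.
\]
We call $s(S,T)$ the \emph{slope} from $S$ to $T$. By definition,
\begin{equation}\label{eq:slope}
\mu_\lambda(T)-\mu_\lambda(S)=|T\setminus S|\,\bigl(s(S,T)-\lambda\bigr).
\end{equation}

\subsection{Upper Entropy}

Write $H(q):=-\sum_i q_i\log q_i$, with $0\log0=0$. The \emph{upper entropy} of $\mu$ is
\[
\mathrm{UE}(\mu):=\max_{q\in\mathcal P(\mu)}H(q).
\]
We will use Gibbs' inequality: if $p$ and $q$ are probability vectors and $q$ vanishes wherever $p$ does, then
\begin{equation}\label{eq:gibbs}
H(q)\le-\sum_{i:\,p_i>0}q_i\log p_i.
\end{equation}
It follows by summing $q_i\log(p_i/q_i)\le p_i-q_i$ over the $i$ with $q_i>0$.

\section{Strong Polynomiality of computing Upper Entropy}\label{sec:main}

As in \citet{vu}, \emph{strongly polynomial} means that the number of oracle queries and arithmetic operations is polynomial in $n$. Logarithms are needed only at the end, to evaluate $H$ at the optimal vector. An SFM returns \emph{some} maximizer of a supermodular function. On $n$ points this takes $O(n^5)$ queries and $O(n^6)$ operations \citep{orlin}. Maximizing $\mu_\lambda(A)$ over $S\subseteq A\subseteq T$ is one SFM, for the supermodular function $C\mapsto\mu_\lambda(S\cup C)-\mu_\lambda(S)$ on $T\setminus S$.

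Algorithm~\ref{algo} is the decomposition method, written as the refinement of a chain. Picture each set $A$ as the point $(|A|,\mu(A))$. Among the sets between $S$ and $T$, the algorithm inserts one that lies highest above the chord from $S$ to $T$, and it stops when none lies above that chord.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Chain refinement}\label{algo}
\KwIn{a 2-monotone lower probability $\mu$ on $\Omega$.}
\Fn{\FnSplit{$S,T$}}{
  \lIf{$|T\setminus S|=1$}{\Return{$\{S,T\}$}}
  $\lambda=s(S,T)$\;
  Let $A$ be any maximizer of $\mu_\lambda$ subject to $S\subseteq A\subseteq T$\label{line:sfm}\;
  \lIf{$\mu_\lambda(A)=\mu_\lambda(S)$}{\Return{$\{S,T\}$}}
  \Return{\FnSplit{$S,A$} $\cup$ \FnSplit{$A,T$}}\;
}
\BlankLine
Let $\emptyset=S_0\subsetneq\cdots\subsetneq S_l=\Omega$ be the sets returned by \FnSplit{$\emptyset,\Omega$}\;
For each $j$, put $D_j=S_j\setminus S_{j-1}$, $\lambda_j=s(S_{j-1},S_j)$, and $p_i=\lambda_j$ for $i\in D_j$\;
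\Return{$p$}\;
\end{algorithm}

\begin{proposition}\label{prop:main}
Algorithm~\ref{algo} solves at most $n-1$ SFM and returns $p\in\mathcal P(\mu)$ with $H(p)=\mathrm{UE}(\mu)$. Hence $\mathrm{UE}(\mu)$ can be computed in strongly polynomial time.
\end{proposition}

\begin{proof}
\emph{Step 1: counting.} In Line~\ref{line:sfm} we have $\mu_\lambda(S)=\mu_\lambda(T)$ by \eqref{eq:slope}, so a call that recurses has $S\subsetneq A\subsetneq T$. The recursion therefore ends and returns a chain. There are $l-1$ calls that recurse, one for each inserted set, and each solves one SFM. The other calls are those on the pairs $(S_{j-1},S_j)$. Such a call solves no SFM if $|D_j|=1$, and one otherwise. The total is at most $(l-1)+\sum_j(|D_j|-1)=n-1$.

\smallskip
\emph{Step 2: the slopes are nonincreasing.} Let $0<j<l$, and consider the call that inserted $S_j$, with its values of $S$, $T$ and $\lambda$. Since $S$ and $T$ belong to the final chain,
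\[
S\subseteq S_{j-1}\subsetneq S_j\subsetneq S_{j+1}\subseteq T.
\]
Both neighbors of $S_j$ were thus candidates in Line~\ref{line:sfm}, so $\mu_\lambda(S_j)\ge\mu_\lambda(S_{j-1})$ and $\mu_\lambda(S_j)\ge\mu_\lambda(S_{j+1})$. By \eqref{eq:slope}, $\lambda_j\ge\lambda\ge\lambda_{j+1}$.

\smallskip
\emph{Step 3: $p$ is feasible.} By construction $p\ge0$ and $p(S_j)=\mu(S_j)$ for all $j$. In particular, $p(\Omega)=1$. The call on $(S_{j-1},S_j)$ did not recurse, so $S_{j-1}$ maximizes $\mu_{\lambda_j}$ among the sets between $S_{j-1}$ and $S_j$ (trivially so if $|D_j|=1$). For any $B\subseteq\Omega$, apply \eqref{eq:super} to $B\cap S_j$ and $S_{j-1}$, and then use this maximality:
\[
\mu(B\cap S_j)-\mu(B\cap S_{j-1})
\le\mu\bigl(S_{j-1}\cup(B\cap D_j)\bigr)-\mu(S_{j-1})
\le\lambda_j|B\cap D_j|.
\]
Summing over $j$ gives $\mu(B)\le p(B)$.

\smallskip
\emph{Step 4: $p$ is optimal.} Let $q\in\mathcal P(\mu)$, so that $q(S_j)\ge\mu(S_j)=p(S_j)$ for all $j$. By Step~2, the support of $p$ is some $S_k$, and then $q(S_k)=1$. Gibbs' inequality \eqref{eq:gibbs} and summation by parts give
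\[
H(p)-H(q)\ \ge\ \sum_{j=1}^{k}\bigl(q(D_j)-p(D_j)\bigr)\log\lambda_j
\ =\ \sum_{j=1}^{k-1}\bigl(q(S_j)-p(S_j)\bigr)\log\frac{\lambda_j}{\lambda_{j+1}}\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{remark}
Step~3 is the usual feasibility argument for the decomposition method. Step~4 is the entropy version of the easy direction of Fujishige's optimality criterion; see \citet[Theorem~2.4]{frank}. The simplification is Step~2, which connects them directly. Splitting at the point highest above a chord is also an old idea, found in the method of \citet{eisner} and in Quickhull. Those methods find points that are extreme in the whole point set, whereas Line~\ref{line:sfm} searches only between $S$ and $T$. Step~2 avoids having to prove that this restricted search finds a global maximizer.
\end{remark}

\begin{example}
Let $n=4$, and let $\mu(A)=\sum_{F\subseteq A}m(F)$ be the belief function with masses $m(\{1\})=0.4$, $m(\{2\})=m(\{1,3\})=0.25$ and $m(\Omega)=0.1$. The first call has $\lambda=0.25$ and four maximizers: $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$. Suppose that the SFM returns $\{1,2\}$, which is neither the smallest nor the largest. The call on $(\emptyset,\{1,2\})$ has $\lambda=0.325$ and inserts $\{1\}$. The call on $(\{1,2\},\Omega)$ has $\lambda=0.175$ and inserts $\{1,2,3\}$. After these three SFM, the output is $p=(0.4,0.25,0.25,0.1)$.
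\end{example}

\section{Computing upper entropy via the earlier algorithms}\label{sec:earlier}

\citet{vu} state their bounds for two specific algorithms. We now recover these statements from the output $p$ of Algorithm~\ref{algo}. By Step~2, each \emph{upper level set} $\{i:p_i>\alpha\}$, $\alpha\in\mathbb R$, is one of the $S_j$. Step~3 then gives
\begin{equation}\label{eq:tight}
\mu(A)\le p(A)\quad\forall A\subseteq\Omega,\qquad\text{with equality on the upper level sets of }p.
\end{equation}

\subsection{Abell\'an--Moral's algorithm}

This algorithm, which for convex games goes back to \citet{dutta}, starts from $U=\emptyset$. In each round it selects the largest nonempty $B\subseteq\Omega\setminus U$ that maximizes $s(U,U\cup B)$, assigns this slope to the elements of $B$, and adds them to $U$. If $\mu(U)$ reaches $1$, all remaining elements receive $0$.

\begin{proposition}\label{prop:am}
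Abell\'an--Moral's algorithm produces $p$, and the sets of all its rounds can be found with at most $n-1$ SFM in total. In particular, $n-1$ SFM suffice to find the largest nonempty maximizer of $\mu(B)/|B|$.
\end{proposition}

\begin{proof}
Suppose that $U\ne\Omega$ is an upper level set, as it is initially. Let $t$ be the largest value of $p$ outside $U$, and let $M=\{i:p_i=t\}$. For nonempty $B\subseteq\Omega\setminus U$, \eqref{eq:tight} gives
\[
s(U,U\cup B)\le p(B)/|B|\le t.
\]
Both inequalities are equalities for $B=M$, because $U\cup M$ is the next upper level set. The second is strict if $B\not\subseteq M$. The round therefore selects $M$ and assigns it the value $t$. By induction, all rounds are obtained by running Algorithm~\ref{algo} once and sorting $p$.
\end{proof}

This gives Lemma~1 and Proposition~1 of \citet{vu}, the latter with $n-1$ in place of $O(n^2)$.

\subsection{Decomposition algorithm with largest minimizers}

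This version works with $\bar\mu(A):=1-\mu(\Omega\setminus A)$ and starts from the pair $(\emptyset,\Omega)$. On a pair $(S,T)$ it sets $\alpha=(\bar\mu(T)-\bar\mu(S))/|T\setminus S|$ and finds the largest minimizer $L$ of $\bar\mu(A)-\alpha|A|$ over all $A\subseteq\Omega$. If $L=T$, the elements of $T\setminus S$ receive the value $\alpha$. Otherwise it recurses on $(S,L)$ and $(L,T)$.

\begin{proposition}\label{prop:da}
This algorithm produces $p$ after computing $2d-1\le2n-1$ largest minimizers, where $d$ is the number of distinct values of $p$.
\end{proposition}

\begin{proof}
Taking complements in \eqref{eq:tight} gives $\bar\mu(A)\ge p(A)$, with equality on the lower level sets $L_\alpha:=\{i:p_i\le\alpha\}$. Hence
\[
\bar\mu(A)-\alpha|A|\ \ge\ \sum_{i\in A}(p_i-\alpha)\ \ge\ \sum_{i\in L_\alpha}(p_i-\alpha).
\]
Both inequalities are equalities for $A=L_\alpha$, and the second is strict if $A\not\subseteq L_\alpha$. So the largest minimizer is $L_\alpha$.

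If $S\subsetneq T$ are lower level sets, as they are initially, then $\alpha$ is the mean of $p$ on $T\setminus S$. If $p$ is constant there, then $L_\alpha=T$ and the correct value is assigned. Otherwise $S\subsetneq L_\alpha\subsetneq T$. The recursion is thus a binary tree with one leaf for each value of $p$, and it has $2d-1$ nodes.
\end{proof}

This is Proposition~2 of \citet{vu}, where finding a largest minimizer counts as one SFM. The bound $2n-1$ is stated by \citet[Sec.~5.2]{nk}.

\section{Conclusion}

The strong polynomiality of upper entropy follows from three properties of the chain built by the decomposition method. Its slopes are nonincreasing because each set was compared with its eventual neighbors. The resulting probability is feasible by a telescoping sum, and it is optimal by Gibbs' inequality. The same properties account for both algorithms studied by \citet{vu}.

The gain is in the proof and in the weak demands on the SFM routine, which is called at most $n-1$ times and may return any maximizer. We claim no new running-time record: certain SFM algorithms have parametric versions that find the whole chain within the time bound of a single run \citep{fleischer,nk}.

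\end{document}
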